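# A Threshold for Generalization in Tunable Fuzzy ART on Random Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The tunable choice function of Lavoie, Crespo, and Savaria lets fuzzy ART form broad categories after it has learned specific ones. The limits of this generalization property are determined for fast learning on $K$ independent uniform inputs in a fixed dimension $M$, when the specific categories were learned under a size limit $s\le K^{-1/M}$. For a bounded choice parameter $\alpha$, there is a threshold in $s$, which is located up to a constant factor. Below it, with high probability, no order of presentation yields a category larger than $(\ln K/K)^{1/M}$. Above it, if the first trial is in random order, one suitably ordered trial at low vigilance yields a category of nearly the desired size. For fixed $\alpha$, the threshold is $K^{-1/M}\exp(-\Theta(\sqrt{\ln K}))$. For fixed $Ks^M$, the least $\alpha$ permitting generalization is of order $(\ln\ln K)^2/\ln K$, with an explicit constant. No choice function meeting the design requirements of the model generalizes from $s=o(K^{-2/M})$, and the limit $\alpha\to\infty$ attains this bound up to a logarithmic factor.

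**Index Terms**—Adaptive resonance theory (ART), choice function, generalization, lower bound, nucleation, threshold, vigilance.

## I. INTRODUCTION

The extent to which an unsupervised network can outgrow its first categorization of the data is studied. Suppose that a network has learned to tell many species apart, and is then asked to group the same specimens into families. Every specimen already has a category that fits it. A family can form only if some category wins specimens that it does not yet contain, against categories that do.

Fuzzy ART [1] never does this once it has stabilized at a higher vigilance. Lavoie, Crespo, and Savaria [2] proved this, and introduced a tunable choice function that removes the obstacle. They call the resulting ability *generalization*. Their Lemma 3 establishes it by an example with three inputs, in which one category grows by one step. They also remark that the effect is mild in comparison with discrimination. This leaves open how specific the first categorization may be if broad categories are to be learned afterwards. It also leaves open how closely one may approach the conservative limit $\alpha\to0$, in which their network stabilizes after one trial, without losing generalization.

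Other analyses of fuzzy ART treat the order of search and the number of trials for the original choice function [3]–[5]. Later ART models are surveyed in [6]. We know of no earlier quantitative result on the generalization property.

In this paper, both questions are answered for uniform random inputs in a fixed dimension, when the first categories are no larger than the typical spacing of the inputs. A category of size $r$ can win a familiar input only within a distance $\theta r$, where $\theta$ is proportional to $\alpha$. A very small category therefore needs a chain of inputs at geometrically increasing distances in order to grow. Such chains are rare, but one can be enough. We obtain a lower bound valid for every order of presentation, and a construction that matches it for a suitable order. Just above the threshold, every order that leads to equilibrium produces a category of size $K^{-o(1)}$.

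The idea that global growth is decided by one rare local configuration comes from bootstrap percolation. It is due to Aizenman and Lebowitz [7] and was sharpened by Holroyd [8]; see [9] for growth of a single cluster and [10] for a model on random points. Thresholds of order $(\ln\ln K)^2/\ln K$ are known for anisotropic bootstrap percolation [11], [12]. We borrow the strategy of these works, but none of their theorems. Their growth rules have a fixed range and are monotone. Here the range grows with the category, and competing categories can block one another.

Section II describes the network and its training. Section III bounds the reach of a category, and Section IV gives the threshold. Other choice functions are considered in Section V. The longer proofs are in the appendices.

## II. TUNABLE FUZZY ART

### A. The Network

We use the geometric form of the model in [2], with complement coding and fast learning, and without the optional abstraction test. Inputs are points of $[0,1]^M$, and all distances are city-block distances.

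A committed category is an axis-parallel box $R$. Its *size* $|R|$ is the sum of its side lengths. The smallest box containing $R$ and an input $x$ is written $R\oplus x$, and has size $|R|+d(x,R)$. If $x\in R$, then $R$ is a *subset choice* for $x$.

At vigilance $\rho$, the size limit is $\lambda=M(1-\rho)$ and the desired size is $S=\kappa\lambda$, where $0<\kappa\le1$. A category of size $r$ at distance $d$ from the input *passes* the vigilance test if $r+d\le\lambda$. Its choice value [2, Eq. (17)] is

$$T(r,d)=(M-d)^2-\frac{\alpha M}{M-S+\alpha S}\,(r+d-S)^2,\qquad \alpha>0. \tag{1}$$

An uncommitted category is always available, always passes, and has a choice value of at most zero.

The passing category with the largest value is selected, with ties broken by any fixed rule. A committed category $R$ then becomes $R\oplus x$. An uncommitted category becomes the point $x$, which we call its *founder*. Every category is thus *spanned* by a set of inputs, meaning that it is the smallest box containing them.

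A *trial* presents every input once. A state is an *equilibrium* at a given vigilance if no input changes it.

### B. Training

The inputs are $K$ independent uniform points of $[0,1]^M$. Training starts with no committed category and has two phases.

1) The *specific phase* consists of one or more trials at a high vigilance $\rho^+$, with size limit $s=M(1-\rho^+)$.
2) The *general phase* consists of any sequence of presentations of the same inputs at a low vigilance $\rho^-$.

From now on $S=\kappa M(1-\rho^-)$. The numbers $M$, $\kappa$, and $\rho^-$ are fixed, with $0<S<M$, while $\alpha$ and $s$ may depend on $K$. Put

$$\theta=\frac{\alpha S}{M-S},\qquad \mu=Ks^M,\qquad \ell=\ln(1+\theta),\qquad L=\sqrt{2M\ell\ln K}. \tag{2}$$

We assume throughout that $0<\mu\le1$. Whenever (1) is used, we also assume that $\theta\le\theta_0$, where $\theta_0\ge\max(1,1/(2\kappa))$ is an arbitrary fixed number.

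Constants may depend on the fixed quantities, and $K$ is taken sufficiently large. *With high probability* (w.h.p.) means with probability tending to one as $K\to\infty$. Unless stated otherwise, orders of presentation may depend on the inputs.

## III. THE REACH OF A CATEGORY

### A. Size Versus Distance

In the general phase, committed categories are ranked by the *score*

$$F(r,d)=\frac{1+\theta}{2M}\bigl(T(r,d)-T(0,0)\bigr)=\theta r-d+\frac{(1+\theta)d^2}{2M}-\frac{\theta(r+d)^2}{2S}. \tag{3}$$

A subset choice has score $\theta\varphi(r)$, where $\varphi(r)=r-r^2/(2S)$. Note that $r/2\le\varphi(r)\le r$ for $r\le S$. Dropping the third term of (3) gives

$$F(r,d)\ge\theta r-d-\frac{\theta(r+d)^2}{2S}, \tag{4}$$

and hence

$$F(r,d)\ge\theta\varphi(r)-(1+\theta)d\qquad\text{if }r+d\le S. \tag{5}$$

*Lemma 1 (Reach):* If $d\le\theta r$, then $F(r,d)\le\theta r-d$. If $\theta r<d\le M$, then $F(r,d)<0$. Consequently, if the input has a passing subset choice of size at most $2S$, the selected category is committed and satisfies $d\le\theta r$.

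*Proof:* If $d\le\theta r$, then $(1+\theta)d\le\theta(r+d)$. Since $S<M$, the last two terms of (3) then have a nonpositive sum.

The derivative $\partial F/\partial d$ is affine in $d$, and is negative at both $d=0$ and $d=M$. Thus $F(r,d)<F(r,\theta r)\le0$ when $\theta r<d\le M$.

Finally, a subset choice of size at most $2S$ has a nonnegative score. It also beats the uncommitted category, because $T(0,0)=M^2-MS\theta/(1+\theta)>0$. ∎

The lemma applies at any vigilance in $[\rho^-,1)$, with the corresponding smaller values of $S$ and $\theta$.

### B. Chains

Let $0<\tau\le\theta_0$. A *$\tau$-chain* from a box $H_0$ is a sequence of points $x_1,\dots,x_n$ such that

$$0<d(x_i,H_{i-1})\le\tau|H_{i-1}|,\qquad H_i=H_{i-1}\oplus x_i .$$

A chain *from an input* $a$ consists of inputs and starts from $H_0=a+[-s,s]^M$. Its members are distinct and differ from $a$. For each $a$, choose a chain that cannot be extended, and let $H(a)$ be its last box. Every input within distance $\tau|H(a)|$ of $H(a)$ belongs to $H(a)$.

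*Lemma 2 (Confinement):*

a) If $\tau\ge\theta$, each category stays in the box $H(a)$ of its founder $a$, up to and including any presentation at which a size first exceeds $S$.

b) Let $\tau\ge\bar\theta:=\max(\theta,1,1/(2\kappa))$. Then each category is always contained in some $H(a)$, even if vigilance varies arbitrarily in $[\rho^-,1]$ after the specific phase.

*Proof:* Both claims hold at the end of the specific phase, when every input lies in a category. Suppose that a category $R\subseteq H(a)$ is selected for $x$ and that Lemma 1 applies. Then $d(x,H(a))\le\theta|R|\le\tau|H(a)|$, so $R\oplus x\subseteq H(a)$. This proves a).

For b), let $\lambda$ be the current size limit. If $\lambda=0$, the selected category ends as the point $x\in H(x)$. Otherwise, take a category $R'$ containing $x$, with $R'\subseteq H(a')$. If $|R'|\le\min(\lambda,2\kappa\lambda)$, Lemma 1 applies as before. If not, then $\lambda<\tau|H(a')|$. After learning, all inputs spanning the selected category are within distance $\lambda$ of $x\in H(a')$. They therefore belong to $H(a')$. ∎

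Put $C_0=2M(1+2\theta_0)^M$, and define

$$y(r)=-\ln(C_0\tau Kr^M),\qquad r_\tau=(eC_0\tau K)^{-1/M},\qquad A=y(2Ms). \tag{6}$$

A chain is *complete* if its last box is its first box of size at least $r_\tau$. An input is *fertile* if there is a complete chain from it. Let

$$G(y)=\int_1^y(t+\ln t)\,dt\quad(y\ge1),\qquad G(y)=0\quad(y<1).$$

*Lemma 3 (Rarity of Chains):* Fix a box of size $2Ms$. Let $\pi_n$ be the probability that $n$ independent uniform points, in the order drawn, form a complete chain from it. Then

$$\sum_{n\ge0}K^n\pi_n\le p:=\exp\left(-\frac{G(A)}{M\ln(1+\tau)}\right). \tag{7}$$

In particular, a given input is fertile with probability at most $p$.

The proof is in Appendix A.

## IV. THE GENERALIZATION THRESHOLD

### A. Lower Bound

*Theorem 1 (No Generalization):* Under the assumptions of Section II, there is a constant $c_1>0$ with the following property. If

$$\theta\mu\le c_1Le^{-L}, \tag{8}$$

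then w.h.p., for all orders of presentation in both phases, no category ever exceeds the size $(\ln K/K)^{1/M}$.

If (8) holds with $\bar\theta$ in place of $\theta$, including in $L$, the conclusion also holds when vigilance varies arbitrarily in $[\rho^-,1]$ after the specific phase.

*Proof:* Take $c_1=e^{-4}/(C_0(2M)^M)$. For the first claim let $\tau=\max(\theta,1/\ln K)$, and for the second let $\tau=\bar\theta$. In this proof, compute $\ell$ and $L$ from $\tau$.

Inequality (8) holds for $\tau$. The only case to check is $\tau=1/\ln K$, where $\tau\mu\to0$ and $L\to\sqrt{2M}$.

By (6), $A\ge L-\ln L+4\ge L/2+4$, so $A+\ln A\ge L+3$. For $A\ge4$,

$$G(A)-\tfrac12(A+\ln A-2)^2=A+\tfrac12-\tfrac12(\ln A-2)^2\ge0 .$$

Hence $G(A)\ge(L+1)^2/2$. Since $\ln K=L^2/(2M\ell)$, Lemma 3 bounds the probability that some input is fertile by

$$Kp\le e^{-L/(M\ell)}\to0 .$$

If no input is fertile, every $H(a)$ has size less than $r_\tau\le(\ln K/K)^{1/M}<S$. Lemma 2 completes the proof. ∎

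When $\theta\ge1$ and $\kappa\ge1/2$, we have $\bar\theta=\theta$. In that case the bound cannot be evaded by lowering vigilance gradually, or by raising and lowering it repeatedly.

### B. Matching Upper Bound

Only the constant in (8) can be improved.

*Theorem 2 (Generalization):* Under the assumptions of Section II, suppose that the first trial presents the inputs in the order drawn. There is a constant $c_2$ such that, if

$$\theta\mu\ge c_2Le^{-L}, \tag{9}$$

the following statements hold w.h.p., whatever the remainder of the specific phase.

a) For some order, a single trial at $\rho^-$ produces a category of size at least $S-O((\ln K/K)^{1/M})$.

b) Suppose also that $\theta\mu\le e^{-\xi L}$ for a fixed $\xi\in(0,1)$, and fix $0<\gamma<\xi^2$. Then every equilibrium reached at $\rho^-$, by any order, has a category of size at least $K^{-(1-\gamma)/M}$.

The proof occupies Appendices B–D. A chain alone does not suffice for it. When $\theta$ is small, the early members of a chain are so close together that the specific phase groups them into rival categories. We construct a configuration that gives one category a lead over its rivals, at a cost in probability that affects only $c_2$.

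### C. Critical Vigilance and Critical Choice Parameter

*Corollary 1 (Critical Vigilance):* Fix $\alpha$, let the first trial be in the order drawn, and put

$$s^*=K^{-1/M}(\ln K)^{1/(2M)}\exp\left(-\sqrt{\frac{2\ln(1+\theta)\ln K}{M}}\right). \tag{10}$$

There are constants $0<c<C$ such that the first conclusion of Theorem 1 holds for $s\le cs^*$, and that of Theorem 2a) holds for $Cs^*\le s\le K^{-1/M}$. For $s=Cs^*$ and any fixed $\varepsilon>0$, w.h.p. every equilibrium reached at $\rho^-$ has a category of size at least $K^{-\varepsilon}$.

*Proof:* The quantity $K(s^*)^M$ is a constant multiple of $Le^{-L}$. For $s=Cs^*$, Theorem 2b) applies with every $\xi<1$. ∎

Thus a constant factor in $1-\rho^+$ raises the largest size at equilibrium from at most $K^{-1/M+o(1)}$ to $K^{-o(1)}$.

*Corollary 2 (Critical Choice Parameter):* Fix $\mu\in(0,1]$, let the first trial be in the order drawn, and put

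$$\alpha(t)=\frac{M-S}{S}\cdot\frac{(\ln\ln K-\ln\ln\ln K+t)^2}{2M\ln K}. \tag{11}$$

There are constants $t_1<t_2$ such that the first conclusion of Theorem 1 holds for $\alpha\le\alpha(t_1)$, and that of Theorem 2a) holds for bounded $\alpha\ge\alpha(t_2)$.

*Proof:* The ratio

$$\frac{\theta\mu}{Le^{-L}}=\frac{\theta}{\ell}\cdot\frac{\mu Le^L}{2M\ln K}$$

increases with $\alpha$. At $\alpha=\alpha(t)$ we have $L=\ln\ln K-\ln\ln\ln K+t+o(1)$, so the ratio tends to $\mu e^t/(2M)$. ∎

## V. OTHER CHOICE FUNCTIONS

Section III-A of [2] places five requirements on a choice function of size and distance. The first two say that, at a common distance $d$, categories with $r+d$ closer to $S$ are preferred. The third says that, at a common size, nearer categories are strictly preferred. The fourth says that subset choices of size $S$ pass. The fifth says that a weight change, commitment included, strictly raises the choice value of the selected category.

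These requirements alone impose a limit on generalization. That limit is nearly attained by letting $\alpha\to\infty$ in (1), which gives

$$T_\infty(r,d)=(M-d)^2-\frac MS(r+d-S)^2. \tag{12}$$

As with (1), the specific phase uses this formula with desired size $\kappa s$.

*Theorem 3 (Best Possible Choice Function):* Let the inputs and the training be as in Section II-B.

a) Suppose that $K^2s^M\to0$. Then w.h.p., for every choice function meeting the five requirements, all categories remain single points. This holds for all orders, and for all vigilance levels used after the specific phase.

b) The function (12) meets the five requirements. Suppose that it is used and that $K^2s^M/\ln^2K\to\infty$. Then w.h.p., whatever the orders in the specific phase, some order of one trial at $\rho^-$ produces a category of size at least $S-O((\ln K/K)^{1/M})$.

*Proof of a):* The expected number of pairs of inputs within distance $s$ is at most $K^2(2s)^M\to0$. If there is no such pair, the first trial commits one point category per input. Afterwards, the point category of an input passes at every vigilance. It beats the other points by the third requirement, and the uncommitted category by the fifth. ∎

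Part b) is proved in Appendix E. Under (12), a small category reaches a distance of order $\sqrt r$ rather than $r$, which accounts for the change of exponent.

## VI. CONCLUSION

On uniform inputs with $Ks^M\le1$, tunable fuzzy ART with bounded $\alpha$ can generalize when $\theta Ks^M$ is above a constant multiple of $Le^{-L}$, and cannot when it is below another. This determines the critical value of $1-\rho^+$ up to a constant factor, and the critical choice parameter up to a factor $1+o(1)$. The limit opposite to the conservative one is optimal, up to a logarithmic factor in $s$, among all choice functions meeting the five requirements.

The results are asymptotic, and the constants have not been optimized. The desired size $S$ is reached here by a suitable order of presentation, while for arbitrary orders only the smaller size in Theorem 2b) is proved. Whether a random order reaches $S$ remains open.

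## APPENDIX A

We prove Lemma 3. In this appendix $\ell=\ln(1+\tau)$.

Let $H$ have size $r$ and sides $b_1,\dots,b_M$. The points within distance $t$ of $H$ occupy the volume

$$\sum_{I\subseteq\{1,\dots,M\}}\frac{(2t)^{|I|}}{|I|!}\prod_{j\notin I}b_j .$$

Each coefficient of this polynomial in $t$ is at most the corresponding coefficient of $(r+2t)^M$. For a uniform point $x$, the density of $u=d(x,H)/r$ on $(0,\tau]$ is therefore at most

$$2M(1+2\tau)^{M-1}r^M\le\frac{e^{-y(r)}}{K\tau(1+\tau)}. \tag{13}$$

Let $E_n(H)=\sum_{k\le n}K^k\pi_k$ for chains from $H$, and let $W(y)=e^{-G(y)/(M\ell)}$. We show by induction on $n$ that $E_n(H)\le W(y)$, where $y=y(r)$.

If $y\le1$, only the empty chain is complete, and both sides equal one. If $y>1$, then $E_0(H)=0$. For $n\ge1$, condition on the first point of the chain. It lowers $y$ by $M\ln(1+u)$, so

$$E_n(H)\le\frac{e^{-y}}{\tau(1+\tau)}\int_0^\tau W\bigl(y-M\ln(1+u)\bigr)\,du .$$

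On $(-\infty,y]$, the slope of $G$ is at most $\sigma=y+\ln y$. The integrand is thus at most $W(y)(1+u)^{\sigma/\ell}$. Moreover,

$$\int_0^\tau(1+u)^{\sigma/\ell}\,du\le\frac{\ell(1+\tau)e^{\sigma}}{\sigma}.$$

It follows that

$$E_n(H)\le W(y)\cdot\frac{\ell}{\tau}\cdot\frac{y}{y+\ln y}\le W(y).$$

Taking $r=2Ms$ and letting $n\to\infty$ gives (7). The statement on fertility follows by a union bound over sequences of distinct inputs. ∎

## APPENDIX B

We construct the configuration used for Theorem 2, and show that it occurs. Appendices B–D assume (9) with $c_2\ge1$.

Since $\theta=O(\ell)=O(L^2/\ln K)$ and $\mu\le1$, condition (9) gives $Le^L=\Omega(\ln K)$. Hence $L\to\infty$, and

$$\theta\ge1/\ln K,\qquad \theta\ge\theta\mu\ge e^{-L},\qquad L/\theta=\Theta(L/\ell)=\Omega(\sqrt{\ln K}). \tag{14}$$

### A. Two Standard Facts

These two facts do not depend on (9).

*Mesh.* Divide the unit cube into congruent cubes of volume $(10+o(1))\ln K/K$. By Chernoff's bound, w.h.p. each contains between one and $O(\ln K)$ inputs. Joining inputs at distance at most $h$ then gives a connected graph, for a suitable $h=\Theta((\ln K/K)^{1/M})$. Also, the inputs span a box of size $M-o(1)$.

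*Poisson model.* Give the inputs independent uniform *times* in $[0,1]$, and let the first trial follow these times. This is a Poisson process of intensity $K$ on $[0,1]^M\times[0,1]$, conditioned to have $K$ points. The conditioning event has probability at least $1/(e\sqrt K)$. An event that fails with probability $O(1/K)$ for the Poisson process therefore holds w.h.p. for the inputs.

### B. Seeds

Define

$$B=e^{(M+2)\theta_0+3},\qquad z_0=10MBs,\qquad w=3\theta Bs,\qquad z^*=K^{-1/M}\ln^4K,$$

$$q=\lceil15\theta_0/\theta\rceil,\qquad g=\frac{s}{2q},\qquad \eta=\frac{g}{20\theta_0}.$$

Then $\theta s/(32\theta_0)\le g\le\theta s/(30\theta_0)$. Coordinates below are relative to a local origin, and "left" refers to the first axis.

*Stem.* The stem is a set of sites on the first axis. Its *head* consists of the sites $0$ and $-0.9s$. To their left lie $\lceil22MB\rceil$ *blocks*. Each block has $q+1$ sites at spacing $g$, and so has length $s/2$. A gap of $2g$ separates each block from the head or block on its right.

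Number the $n_0=O(1/\theta)$ sites as follows. The head comes first, then the blocks from right to left, with the sites of each block taken from left to right. The *stem cell* of the $i$th site $a$ is $a-[0,\eta/M]^M$, together with the time interval $[(i-1)/(2n_0),\,i/(2n_0))$. Moving the sites within their cells changes the size of a box they span, or the distance from a site to such a box, by at most $\eta$.

*Ladder.* Let $e_1,\dots,e_M$ be the coordinate vectors, and put

$$\vartheta=\theta(1-2/L),\qquad z_i=(1+\vartheta)^iz_0,\qquad k(i)=1+(i\bmod M),$$

$$v^0=(w,\dots,w),\qquad v^{i+1}=v^i+\vartheta z_i\,e_{k(i)}.$$

Let $n$ be the first index with $z_n\ge z^*$. The *ladder cells* are the entry cell $[w,2w]^M$ and, for $0\le i<n$, the cells

$$P_i=\Bigl\{x:\ 0\le x_{k(i)}-v^{i+1}_{k(i)}\le\theta z_i/L,\quad v^i_j/2\le x_j\le v^i_j\ \text{ for }j\ne k(i)\Bigr\}.$$

These cells are disjoint. Two cells with the same direction $k(i)$ are at least $\theta z_0/2$ apart in that coordinate. Each $P_i$ is also separated in coordinate $k(i)$ from the entry cell and from earlier cells of other directions. All ladder cells lie in $\{x_1>\theta Bs\}$.

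Let $Z$ be the set of points within distance $(2+\theta_0)Bs$ of a stem cell. A *seed* is present if the following conditions hold.

- (S1) Each stem cell contains exactly one input during its time interval. These are the *stem inputs*. All other inputs are *outer inputs*.
- (S2) Every outer input in $Z$ has first coordinate greater than $\theta Bs$, and time at least $1/2$.
- (S3) Each ladder cell contains an input with time at least $1/2$. The earliest such input is its *ladder input*.

A seed has the following *separation property*: a box of size at most $Bs$ spanned by outer inputs is farther than $\theta Bs$ from every stem input. If a spanning input lies outside $Z$, this follows from the triangle inequality. Otherwise it follows from the first coordinates.

The *window* of the seed is a fixed cube of side $O(z^*)$ containing all points within distance $z^*$ of its cells. The seed is *quiet* if no box of size at most $Bs$ contains more than $N=\lceil1/\theta\rceil$ inputs of the window, not counting stem and ladder inputs.

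*Lemma B.1:* If $c_2$ is large enough, then w.h.p. there is a seed whose window lies in the unit cube. Under the additional hypothesis of Theorem 2b), w.h.p. there is a quiet one.

*Proof:* Work in the Poisson model and fix a window. Conditions (S1)–(S3) concern disjoint regions of space and time, so their probabilities multiply. Call the negative logarithm of a probability its *cost*. The implied constants below do not depend on $c_2$.

The set $Z$ has volume $O(s^M)$, so (S2) costs $O(1)$.

A stem cell has mean count between $\Omega(\mu\theta^{M+1})$ and one. The entry cell and the $O(1/\theta)$ cells $P_i$ with $z_i<2z_0$ have mean counts $\Omega(\mu\theta^M/L)$. By (14), each of these cells costs $O(L)$. Their total cost is $O(L/\ell)$.

For the remaining cells, write $z_i-z_0=\sum_{i'<i}\vartheta z_{i'}$. Consecutive terms have ratio at most $1+\theta_0$, every $M$th term contributes to $v^i_j$, and the first $M$ terms are $O(w)$. Hence $z_i-z_0=O(v^i_j)$ for every $j$. When $z_i\ge2z_0$, the mean count of $P_i$ during $[1/2,1]$ is therefore at least

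$$c'\,\frac{\theta\mu}{L}(1+\vartheta)^{Mi}\ge e^{-Y+M\ell'i}.$$

Here $c'>0$ is a constant, $\ell'=\ln(1+\vartheta)$, and $Y=L-b$ with $b=\ln(c'c_2)$. By concavity, $\ell'\ge(1-2/L)\ell$.

A cell of mean count $e^t$ is nonempty at cost $\psi(t)=-\ln(1-e^{-e^t})$. This function is decreasing. It satisfies $\psi(t)\le1+|t|$ for $t\le0$, and $\int_0^\infty\psi\le1$. The remaining cells thus cost at most

$$\sum_{i\ge0}\psi(-Y+M\ell'i)\le Y+1+\frac{Y^2/2+Y+1}{M\ell'}\le\frac{L^2/2-bL+O(L)}{M\ell}.$$

Since $L^2/(2M\ell)=\ln K$, a sufficiently large $c_2$ makes the probability of a seed at least $2e^{L/\ell}/K$.

Given the seed and its stem and ladder inputs, the other points of the window form a Poisson process of intensity at most $K$. The conditional probability that the seed is not quiet is therefore at most

$$O(\ln^{4M}K)\,\frac{\bigl((2B)^M\mu\bigr)^N}{N!}\le O(\ln^{4M}K)\bigl(e(2B)^M\theta\mu\bigr)^N .$$

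If $\theta\mu\le e^{-\xi L}$, this tends to zero by (14).

The unit cube contains $\Omega(K/\ln^{4M}K)$ disjoint windows, and they are independent. The probability that all of them fail is at most $\exp(-\Omega(e^{L/\ell}/\ln^{4M}K))$, which is $O(1/K)$ by (14). ∎

## APPENDIX C

We follow the network on a seed, and prove Theorem 2a).

*Lemma C.1:* At the end of the specific phase, one category $J$ contains both head inputs, each block spans a category, and all other categories are spanned by outer inputs.

*Proof:* In this phase, a passing committed category satisfies $0\le(M-d)^2-T\le2\alpha s^2$. It therefore beats the uncommitted category. Since $\alpha s^2=o(g)$, it also beats every passing category that is farther from the input by at least $g/2$.

In the first trial, the stem inputs arrive in their numbered order, before any outer input of $Z$. Categories founded outside $Z$ fail the vigilance test for them.

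The first head input commits $J$, and the second joins it. The leftmost input of a block would enlarge any earlier stem category to a size of at least $s+2g-\eta>s$, so it commits a new category. Each later input of that block is within $g+\eta$ of the new category, and at least $2g-\eta$ from the other stem categories. It therefore joins the new category.

From then on, no outer input can join a block category, since the resulting size would exceed $s$. Outer inputs may join $J$, but they do not move its left end. A stem input is at distance zero from its own category. It is at distance at least $g$ from all others, by the gaps and the separation property. Presenting it again changes nothing. ∎

Call the categories founded by outer inputs *outer categories*. Form a *list* consisting of the block inputs from right to left, then the ladder input of the entry cell, then those of $P_0,\dots,P_{n-1}$.

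*Lemma C.2:* In the general phase, suppose that $J$ lies in the window, and let $x$ be the first listed input outside $J$. Then $J$ passes for $x$. Its score exceeds $0.6\theta s$ if $x$ is a block input, and exceeds $\theta Bs$ if $x$ is a ladder input. If $J$ contains the whole list, then $|J|\ge z^*$.

*Proof:* Write $r=|J|$ and $d=d(x,J)$. Both are $O(z^*)$, so $J$ passes. In each case below $d\le\theta r$, and (4) gives

$$F(r,d)\ge(1-\varepsilon)\theta r-d,\qquad \varepsilon=O(z^*)=o(1/L).$$

For a block input, $r\ge0.8s$ and $d\le2g+\eta\le0.1\theta s$. The first bound follows.

For the entry input, $J$ contains the whole stem. Hence $r\ge z_0+Bs$ and $d\le2Mw+\eta\le\theta z_0(1-1/L)$.

Let $Q_i$ be the box with corners $(-z_0-Bs,0,\dots,0)$ and $v^i$. Once $J$ contains the stem and the entry input, it contains $Q_0$. Also, $Q_i\oplus x\supseteq Q_{i+1}$ for every $x\in P_i$. Thus, at the ladder input of $P_i$,

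$$r\ge|Q_i|\ge z_i+Bs,\qquad d\le\vartheta z_i+\theta z_i/L=\theta z_i(1-1/L).$$

For every ladder input, taking $i=0$ for the entry input, we obtain

$$F(r,d)\ge\theta Bs+\theta z_i/L-2\varepsilon\theta z_i>\theta Bs .$$

If $J$ contains the whole list, it contains $Q_n$, and $|Q_n|\ge z^*$. ∎

*Proof of Theorem 2a):* Assume the mesh event and take a seed. Present the listed inputs in order, skipping those already in $J$. We check that $J$ wins each time, so that it stays in the window and no other category changes.

By Lemma 1, block categories have scores at most $0.6\theta s$, and outer categories have scores at most $\theta s$. At a block input, outer categories have negative scores, by the separation property. Lemma C.2 shows that $J$ wins, and that it reaches a size $r\ge z^*$.

While $r\le S-h$, some input lies outside $J$. By connectivity, one such input is within distance $h$ of $J$. Present it. The category $J$ passes, and by (5) and (14) its score is at least

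$$\theta z^*/2-(1+\theta)h>\theta s .$$

So $J$ wins again. This continues until $|J|>S-h$. No input has been presented twice, and the trial can be completed in any order. ∎

## APPENDIX D

We prove Theorem 2b). Assume the mesh event and take a quiet seed. Consider any equilibrium reached at $\rho^-$, and let $r$ be its largest size. Categories never shrink, so no size has exceeded $r$. We may assume $r\le S$. Lemma 1 then applies throughout the general phase, and that phase commits no category.

*Lemma D.1:* We have $r\ge z^*$.

*Proof:* Suppose that $r<z^*$.

First, block categories never change. An outer input is farther than $\theta Bs$ from a block category, and so is beyond its reach. A stem input outside the block is at distance at least $2g-\eta$. By Lemma 1, the block's score is either negative or at most $\theta(s/2+\eta)-2g+\eta$. That input has a subset choice with score at least $\theta(s/2-\eta-s^2/S)>0$. The subset choice scores higher, because

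$$2\theta\eta+\eta+\theta s^2/S<2g .$$

Second, an outer category that contains a listed input at equilibrium has size at most $Bs$, and is spanned by outer inputs. Such a category has always been inside the window. While its size is at most $Bs$, it cannot win a stem input, by the separation property and Lemma 1.

Each enlargement multiplies its size by at most $1+\theta$. If its size first exceeded $Bs$ at the $m$th enlargement of the general phase, we would have

$$m>\frac{\ln B}{\ell}>M+2+\frac2\theta .$$

Just before that enlargement, it would contain at least $m$ outer inputs, counting its founder.

However, a box of size at most $Bs$ contains at most $1+2Bs/(\theta z_0)$ ladder inputs of each direction. Counting the entry input, it contains at most $1+M+1/(5\theta)$ ladder inputs. By quietness, it contains at most $1+1/\theta$ other outer inputs of the window. The total is less than $m$, which proves the second claim.

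Since $|J|<z^*$, Lemma C.2 gives a first listed input $x$ outside $J$. At equilibrium, $x$ selects a subset choice. If $x$ is a block input, this can only be its block category, whose score is at most $0.6\theta s$. If $x$ is a ladder input, it is an outer category, whose score is at most $\theta Bs$. In both cases $J$ passes and scores higher, a contradiction. ∎

Fix $\gamma'$ with $\gamma<\gamma'<\xi^2$, and put $D=K^{-(1-\gamma')/M}$. Define fertility with $\tau=\theta$.

*Lemma D.2:* W.h.p., every ball of radius $D$ centered in the unit cube contains at most $N_0=O(\ln K)$ fertile inputs.

*Proof:* We have $A\ge\xi L-O(1)$ and $G(A)\ge(A^2-1)/2$. Hence (7) gives $p\le K^{-\xi^2+o(1)}$.

Choose at most $K$ cubes of side $3D$ such that each ball in question lies in one of them. A complete chain stays within distance $(1+\theta)r_\theta$ of its starting input. Fertile inputs more than $2(1+\theta)r_\theta$ apart therefore have disjoint complete chains, starting inputs included.

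By (7), the expected number of $k$-tuples of fertile inputs that lie in a given cube and are pairwise this far apart is at most $(K(3D)^Mp)^k$. This is at most $K^{-2}$ for a sufficiently large constant $k$.

Thus, w.h.p., the fertile inputs of each cube are covered by fewer than $k$ balls of radius $2(1+\theta)r_\theta$. By (14), this radius is $O(h)$. By the mesh event, each such ball contains $O(\ln K)$ inputs. ∎

*Proof of Theorem 2b):* Suppose that $z^*\le r\le D/\ln^2K$. We construct distinct categories $R_1,\dots,R_{N_0+1}$, starting with a category $R_1$ of size $r$. Each will lie within distance $h$ of an earlier one. All of them will therefore lie in a ball of radius $(N_0+1)(r+h)\le D$ about an input of $R_1$.

Given $R_1,\dots,R_j$, their union misses some input, since $D\to0$. By connectivity, some input $x$ outside the union is within distance $h$ of some $R_i$. This $R_i$ passes for $x$. Let $R_{j+1}$ be the category selected for $x$. It contains $x$, so it is new. Comparing scores by (5) gives

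$$\varphi(|R_{j+1}|)\ge\varphi(|R_i|)-(1+\theta)h/\theta .$$

Every category constructed thus has size at least

$$r/2-N_0(1+\theta)h/\theta\ \ge\ z^*/2-O(K^{-1/M}\ln^3K)\ >\ r_\theta .$$

By Lemma 2a), their founders are fertile. The founders are also distinct, since an input can commit a category only at its first presentation. This contradicts Lemma D.2. In view of Lemma D.1, we conclude that $r>D/\ln^2K\ge K^{-(1-\gamma)/M}$. ∎

## APPENDIX E

We prove Theorem 3b). The first, second, and fourth requirements are immediate. The third holds because $\partial T_\infty/\partial d=2d-2(M/S)(r+d)<0$ for $d>0$. The fifth holds because learning preserves $r+d$ and reduces $d$ to zero; an uncommitted category has $r=-M$ and $d=M$ [2].

Assume the mesh event. The hypothesis on $s$ gives $h^2=o(s)$. In the general phase, use the score

$$F_\infty(r,d)=\frac{T_\infty(r,d)-T_\infty(0,0)}{M}=2r+\frac{d^2}{M}-\frac{(r+d)^2}{S}.$$

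This is always at most $2r$, and $T_\infty(0,0)>0$. Since $(r+d)^2\le\frac32r^2+3d^2$,

$$F_\infty(r,d)\ge r/2-o(s)\qquad\text{for }r\le S,\ d\le h. \tag{15}$$

Put $\delta=K^{-1/M}\ge s$, and take $\Omega(K)$ disjoint cubes of side $30\delta$. Call a cube *good* if it contains exactly three inputs $a$, $a'$, and $x$, placed as follows:

- $a$ is within distance $\delta$ of the center;
- $a'$ is at a distance between $s/2$ and $s$ from $a$;
- $x$ is at a distance between $8\delta$ and $9\delta$ from the center.

In the Poisson model, the cubes are good independently, each with probability $\Omega(\mu)$. Since $K\mu/\ln K\to\infty$, w.h.p. some cube is good.

In the specific phase, a passing committed category has value at least $(M-s)^2-Ms/\kappa>0$. Hence $a$ and $a'$ form a category of size at least $s/2$. No other input is within distance $5s$ of $x$, so its only subset choice is the point $x$, whose score is zero.

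Present $x$ first in the general phase. The category of $a$ and $a'$ is within distance $10\delta\le h$. It passes, and has a positive score by (15). Some committed category other than the point $x$ is therefore selected, and its size becomes at least $5s$.

By (15), this category now has a score above $2s$ at every input within distance $h$ of it. All other categories have scores at most $2s$. As in the proof of Theorem 2a), presenting such inputs one at a time enlarges it beyond the size $S-h$ within one trial. ∎
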